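\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\epsbar}{\bar{\epsilon}}
\newcommand{\etahat}{\widehat{\eta}}
\newcommand{\etabar}{\bar{\eta}}
\newcommand{\Hset}{\mathcal{H}(\epsbar,\etahat)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Smooth Reformulation of\\
Constrained Linear Inverse Problems}
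\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheriff, Redel, and Mohajerin Esfahani showed that minimizing a norm-like cost
under a quadratic error constraint is equivalent to a smooth convex problem.
Their proof passes through a min-max duality theorem, the derivative of a dual
maximizer, and the spectrum of the resulting matrix. We give an elementary proof
that needs none of these. Differentiating the equation of a sphere twice writes
the second derivative of the new objective as a sum of two squares. This yields
convexity, smoothness, and strong convexity with exactly the original constants.
The equivalence of the two problems follows from rescaling and from the
nearest-point property of convex sets.
\end{abstract}

\noindent\textbf{Keywords:} linear inverse problems, smooth reformulation, gauge
functions, strong convexity.

\section{Introduction}

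In a Linear Inverse Problem (LIP), an unknown signal has to be estimated from
linear measurements corrupted by noise. Compressed sensing, image restoration,
and low-rank matrix recovery are familiar examples. The measurements alone
seldom determine the signal, so one looks among all signals that fit the data
for one that minimizes a convex measure of complexity, such as the $\ell_1$ norm
or the nuclear norm \citep{CRPW}.

\subsection{Problem setup}

Let $\Hb$ be a finite-dimensional real Hilbert space, and let $\R^n$ carry an
arbitrary inner product. The data are a linear map $\phi:\Hb\to\R^n$, a
measurement $x\in\R^n$, a tolerance $\eps>0$, and a norm-like cost $c$. The
constrained LIP is
\begin{equation}\label{eq:lip}
\begin{cases}
\displaystyle\min_{f\in\Hb} & c(f)\\
\text{subject to} & \norm{x-\phi(f)}\le\eps .
\end{cases}
\end{equation}
The usual costs are not differentiable, which prevents a direct use of
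accelerated gradient methods. \citet[Theorem 2.8]{SRM} proved that
\eqref{eq:lip} is nevertheless equivalent to minimizing an explicit convex
function $\eta$ over a convex set on which its gradient is Lipschitz. That
theorem underlies their $O(1/k^2)$ guarantee for accelerated gradient descent
and their solver FLIPS. Its proof is the subject of this article.

\subsection{Existing methods}

\noindent(i) \emph{The min-max proof.} The only earlier proof known to us is the
original one \citep[Section 5]{SRM}. It starts from the problem
\begin{equation}\label{eq:minmax}
\min_{c(h)\le1}\ \ \sup_{\ip{\lambda}{x}>\eps\norm{\lambda}}\quad
2\sqrt{\ip{\lambda}{x}-\eps\norm{\lambda}}-\ip{\lambda}{\phi(h)} .
\end{equation}
The equivalence of \eqref{eq:minmax} with \eqref{eq:lip}, the existence of a
saddle point, and the value of the inner supremum are imported from \citet{SC}.
The inner maximizer $\lambda(h)$ is then computed, and Danskin's theorem gives
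$\nabla\eta$. Finally, $\lambda(h)$ is differentiated, and the extreme
eigenvalues of the resulting matrix are found on a two-dimensional invariant
subspace and estimated.

\medskip
\noindent(ii) \emph{Gauges and radial transformations.} Functions defined by
scaling a point until it meets a convex set are well studied. The reciprocal
$1/\eta$ is a concave gauge of the kind considered by \citet{BC}.
\citet[Propositions 21 and 22]{Grimmer} computes gradients and Hessians of
functions defined implicitly by such a scaling. \citet[Theorems 11 and 12]{LG}
bound the curvature of the squared gauge of a smooth or strongly convex set.
Our calculation is in the spirit of these works. The bounds of Liu and Grimmer
concern sets with the origin in their interior, whereas the ball in
\eqref{eq:lip} excludes the origin.

\medskip
\noindent(iii) \emph{Exchanging cost and constraint.} A solution of
\eqref{eq:lip} also minimizes the residual among signals of no greater cost.
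This classical fact is central to the method of \citet{BF}. The corresponding
picture, a scaled image of the cost ball touching the error ball, is also the
geometry behind \citet{SC}. We use it in Lemma~\ref{lem:nearest}.

\subsection{Contribution}

The theorem, the function $\eta$, its interpretation as the time at which a ray
first meets a ball, and the regularity constants are all due to \citet{SRM}.
Our contribution is a shorter derivation, which has two parts.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Regularity from one identity.} Along any line, $\eta''$ is a sum
of two squares (Proposition~\ref{prop:curvature}). Convexity is then immediate.
Bounding the two terms gives the smoothness constant, and the Cauchy--Schwarz
inequality gives the strong convexity constant. No Hessian matrix is formed or
diagonalized.

\item \textbf{Equivalence without duality.} A nearest-point argument places the
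optimal solutions in the region where $\eta$ is smooth, and rescaling matches
the solutions of the two problems (Theorem~\ref{thm:main}).
Problem~\eqref{eq:minmax} plays no role.
\end{enumerate}
No result of the works cited above is assumed. Section~\ref{sec:results}
contains the statements, and Section~\ref{sec:proofs} contains all the proofs.

\medskip
\noindent\textbf{Notations.} In either space, $\ip{\cdot}{\cdot}$ is the inner
product and $\norm{\cdot}$ its norm. We write $\phi^a$ for the adjoint of
$\phi$, and $\bar\sigma$ and $\widehat\sigma$ for the least and greatest
eigenvalues of $\phi^a\circ\phi$. Thus
$\bar\sigma\norm{d}^2\le\norm{\phi(d)}^2\le\widehat\sigma\norm{d}^2$ for all
$d\in\Hb$. The optimal value of \eqref{eq:lip} is $c^*$, and
$\kappa:=\norm{x}^2-\eps^2$.

\section{The smooth reformulation and its convex regularity}\label{sec:results}

The following hypotheses are those of \citet{SRM}. They are in force in every
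statement below.

\begin{assumption}[Cost function]\label{as:cost}
The function $c:\Hb\to\R$ satisfies $c(tf)=tc(f)$ for all $t\ge0$ and
$f\in\Hb$, and the set $B_c:=\{f:c(f)\le1\}$ is compact and convex.
\end{assumption}

\begin{assumption}[Strict feasibility]\label{as:slater}
We have $\norm{x}>\eps>0$, and $\norm{x-\phi(f)}<\eps$ for some $f\in\Hb$.
\end{assumption}

\subsection{The objective function}

For $h\in\Hb$, let $e(h):=\min_{\theta\in\R}\norm{x-\theta\phi(h)}^2$. For
$\epsbar\in(0,\eps]$, define the cones
\[
\K(\epsbar):=\{h:\ip{x}{\phi(h)}>0,\ e(h)\le\epsbar^2\},\qquad
\U:=\{h\in\K(\eps):e(h)<\eps^2\}.
\]
With $y=\phi(h)$, the Pythagorean theorem gives
\begin{equation}\label{eq:disc}
\norm{y}^2\big(\epsbar^2-e(h)\big)
=\ip{x}{y}^2-\big(\norm{x}^2-\epsbar^2\big)\norm{y}^2 .
\end{equation}
Hence $\K(\epsbar)$ is cut out by $\ip{x}{y}>0$ and
$\ip{x}{y}\ge(\norm{x}^2-\epsbar^2)^{1/2}\norm{y}$, and is convex. Likewise,
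$\U$ is cut out by $\ip{x}{y}>\sqrt\kappa\,\norm{y}$, and is open and convex.

\begin{definition}[Objective function]\label{def:eta}
For $h\in\K(\eps)$, set
\begin{equation}\label{eq:eta}
y:=\phi(h),\qquad s:=\norm{y}\sqrt{\eps^2-e(h)},\qquad
\eta(h):=\frac{\kappa}{\ip{x}{y}+s},\qquad r:=x-\eta(h)\,y .
\end{equation}
\end{definition}

We regard $y$, $s$, $\eta$, and $r$ as functions of $h$, and often omit the
argument. On $\U$ we have $s^2=\ip{x}{y}^2-\kappa\norm{y}^2>0$, so all four are
infinitely differentiable there.

\begin{proposition}[Curvature of $\eta$]\label{prop:curvature}
Let $h\in\U$, $d\in\Hb$, and $v:=\phi(d)$. Let $\eta'$ and $\eta''$ be the
derivatives of $t\mapsto\eta(h+td)$ at $t=0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \textbf{\textup{Derivatives:}}
\begin{equation}\label{eq:sos}
\eta'=-\frac{\eta\,\ip{r}{v}}{s},\qquad
\eta''=\frac{2(\eta')^2}{\eta}+\frac{\norm{\eta'y+\eta v}^2}{s}.
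\end{equation}
\item \textbf{\textup{Bounds:}}
\begin{equation}\label{eq:bounds}
\frac{2\eta^3}{\kappa}\,\norm{v}^2\ \le\ \eta''\ \le\
\frac{\kappa\eps^2}{s^3}\,\norm{v}^2 .
\end{equation}
\end{enumerate}
\end{proposition}

\subsection{The smooth problem}

\begin{proposition}[Convex regularity; \citealp{SRM}, Proposition 2.7 and
Remarks 2.11--2.12]\label{prop:regularity}
Let $0<\epsbar<\eps$ and $0<\etabar\le c^*\le\etahat$. The set
\[
\Hset:=\{h\in B_c\cap\K(\epsbar):\eta(h)\le\etahat\}
\]
is convex, $\eta$ is convex on it, and the following hold for all
$h_1,h_2\in\Hset$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \textbf{\textup{Smoothness:}}
$\norm{\nabla\eta(h_2)-\nabla\eta(h_1)}\le\beta\norm{h_2-h_1}$, where
\[
\beta:=\frac{\eps^2\,\etahat^{\,3}}{(\eps^2-\epsbar^2)^{3/2}}\,
\frac{\norm{x}+\eps}{(\norm{x}-\eps)^2}\ \widehat\sigma .
\]
\item \textbf{\textup{Strong convexity:}} With
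$\alpha:=2\etabar^3\bar\sigma/\kappa$, which is positive if $\phi$ is injective,
\[
\eta(h_2)\ge\eta(h_1)+\ip{\nabla\eta(h_1)}{h_2-h_1}
+\frac{\alpha}{2}\norm{h_2-h_1}^2 .
\]
\end{enumerate}
\end{proposition}

\begin{theorem}[Smooth reformulation; \citealp{SRM}, Theorem 2.8]
\label{thm:main}
The LIP \eqref{eq:lip} has an optimal solution, and $c^*>0$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The number $e(f^*)$ is the same for all optimal solutions $f^*$, and
$e(f^*)<\eps^2$.
\item Let $\epsbar\in(0,\eps)$ and $\etahat$ satisfy $e(f^*)\le\epsbar^2$ and
$c^*\le\etahat$. Then
\begin{equation}\label{eq:smooth}
\min_{h\in\Hset}\ \eta(h)
\end{equation}
is a convex problem whose objective has a $\beta$-Lipschitz gradient on the
feasible set. Its optimal value is $c^*$, and a point $h\in\Hb$ solves
\eqref{eq:smooth} if and only if $c^*h$ solves \eqref{eq:lip}.
\end{enumerate}
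\end{theorem}

\begin{remark}[Meaning of the two squares]
The ray through $y$ first meets the ball of radius $\eps$ about $x$ at the point
$\eta y$ (Lemma~\ref{lem:contact}). As $h$ moves, this point slides on the
sphere with velocity $\eta'y+\eta v$. The first term of $\eta''$ in
\eqref{eq:sos} is what one would obtain if the sphere were replaced by its
tangent plane. The second term is due to the curvature of the sphere.
\end{remark}

\section{Technical Proofs}\label{sec:proofs}

We begin by solving a quadratic equation. The facts in the next lemma also
appear in \citet[Remark 2.4 and Section 5]{SRM}.

\begin{lemma}[First contact]\label{lem:contact}
There is a $\theta\ge0$ with $\norm{x-\theta\phi(h)}\le\eps$ if and only if
$h\in\K(\eps)$. In that case $\eta(h)$ is the least such $\theta$, and
\begin{equation}\label{eq:contact}
\norm{r}=\eps,\qquad \ip{r}{y}=s,\qquad \kappa=2\eta s+\eta^2\norm{y}^2 .
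\end{equation}
\end{lemma}

\begin{proof}
If $y=\phi(h)=0$, both conditions fail. Otherwise, consider
\[
\norm{x-\theta y}^2-\eps^2=\norm{y}^2\theta^2-2\ip{x}{y}\theta+\kappa .
\]
Since $\kappa>0$, this quadratic is nonpositive at some $\theta\ge0$ exactly
when its roots are real and $\ip{x}{y}>0$. By \eqref{eq:disc}, this means
$h\in\K(\eps)$. The smaller root is then
$(\ip{x}{y}-s)/\norm{y}^2=\kappa/(\ip{x}{y}+s)=\eta$, which gives the first two
identities in \eqref{eq:contact}. The third follows by expanding
$\norm{x}^2=\norm{r+\eta y}^2$.
\end{proof}

In particular, $\eta(h)h$ is feasible for \eqref{eq:lip} whenever
$h\in\K(\eps)$. Therefore
\begin{equation}\label{eq:weak}
c^*\le c\big(\eta(h)h\big)\le\eta(h)\qquad\text{for all }h\in B_c\cap\K(\eps).
\end{equation}

\subsection{Proofs for convex regularity}

\begin{proof}[Proof of Proposition~\ref{prop:curvature}]
Put $w:=(\eta y)'=\eta'y+\eta v$, so that $r'=-w$. Differentiating
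$\norm{r}^2=\eps^2$ once and twice along the line $h+td$ gives
\[
\ip{r}{w}=0,\qquad \ip{r}{\eta''y+2\eta'v}=\norm{w}^2 .
\]
Since $\ip{r}{y}=s$, the first equation says $\ip{r}{v}=-s\eta'/\eta$. The
second then reads $s\eta''-2s(\eta')^2/\eta=\norm{w}^2$. This proves
\eqref{eq:sos}.

\smallskip
\noindent\textbf{Lower bound.} From $\eta v=w-\eta'y$, the Cauchy--Schwarz
inequality, and \eqref{eq:contact},
\[
\eta^2\norm{v}^2\le\big(|\eta'|\,\norm{y}+\norm{w}\big)^2
\le\Big(\frac{2(\eta')^2}{\eta}+\frac{\norm{w}^2}{s}\Big)
\Big(\frac{\eta\norm{y}^2}{2}+s\Big)=\eta''\,\frac{\kappa}{2\eta}.
\]

\noindent\textbf{Upper bound.} For every $\theta\in\R$ we have
$s=\ip{r}{y-\theta w}\le\eps\norm{y-\theta w}$, so $\dist(y,\R w)\ge s/\eps$.
Also $\dist(w,\R y)\le\norm{w-\eta'y}=\eta\norm{v}$. Computing the area of the
parallelogram spanned by $y$ and $w$ in two ways, we get
\[
\frac{s}{\eps}\,\norm{w}\le\norm{w}\dist(y,\R w)
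=\norm{y}\dist(w,\R y)\le\eta\norm{y}\norm{v}.
\]
The formula for $\eta'$ gives $|\eta'|\le\eta\eps\norm{v}/s$. Inserting both
estimates into \eqref{eq:sos} and using \eqref{eq:contact},
\[
\eta''\le\frac{\eps^2\norm{v}^2}{s^3}\big(2\eta s+\eta^2\norm{y}^2\big)
=\frac{\kappa\eps^2}{s^3}\,\norm{v}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regularity}]
By \eqref{eq:sos}, $\eta$ is convex on $\U$. Its sublevel set $\Hset$ within the
convex set $B_c\cap\K(\epsbar)\subset\U$ is therefore convex. Let $h\in\Hset$.
Inequality \eqref{eq:weak} gives $\eta\ge\etabar$, and
$\eta\norm{y}=\norm{x-r}\ge\norm{x}-\eps$ gives
\[
s=\norm{y}\sqrt{\eps^2-e(h)}\ \ge\
\frac{(\norm{x}-\eps)\sqrt{\eps^2-\epsbar^2}}{\etahat}.
\]
Since $\kappa=(\norm{x}-\eps)(\norm{x}+\eps)$, the bounds \eqref{eq:bounds} yield
\[
\alpha\norm{d}^2\le\ip{d}{\nabla^2\eta(h)\,d}\le\beta\norm{d}^2
\qquad\text{for all }d\in\Hb .
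\]
The Hessian is self-adjoint and $\alpha\ge0$, so its operator norm is at most
$\beta$. Integration along the segment from $h_1$ to $h_2$ proves (i), and
Taylor's formula on that segment proves (ii).
\end{proof}

\subsection{Proofs for the equivalence}

\begin{lemma}[Nearest point]\label{lem:nearest}
The LIP \eqref{eq:lip} has an optimal solution, and $c^*>0$. All optimal
solutions $f^*$ have the same image $z=\phi(f^*)$. It satisfies
$\norm{x-z}=\eps$ and
\begin{equation}\label{eq:vi}
\ip{x-z}{\phi(f)-z}\le0\qquad\text{whenever }c(f)\le c^* .
\end{equation}
\end{lemma}

\begin{proof}
We have $c(f)>0$ for $f\ne0$, since otherwise $B_c$ would contain a ray. The
sublevel sets $\{c\le t\}=tB_c$, $t>0$, are compact, and the feasible set is
closed, nonempty, and excludes $0$. So the minimum is attained and is positive.

If $\norm{x-\phi(f)}<\eps$, then $tf$ is feasible for some $t\in(0,1)$, whence
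$c(f)>c^*$. Thus every point of the compact convex set $C:=\phi(c^*B_c)$ is at
distance at least $\eps$ from $x$. For any optimal $f^*$, the point
$\phi(f^*)\in C$ is at distance at most $\eps$. It is therefore the unique point
of $C$ nearest to $x$, and \eqref{eq:vi} is the first-order condition for a
nearest point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence and $c^*>0$ are part of Lemma~\ref{lem:nearest}.

(i) The number $e(f^*)=\min_\theta\norm{x-\theta z}^2$ depends only on $z$.
Suppose that $e(f^*)\ge\eps^2$. Then $\theta=1$ attains this minimum, so
$\ip{x-z}{z}=0$. Now \eqref{eq:vi} gives $\ip{x-z}{\phi(f)}\le0$ whenever
$c(f)\le c^*$, and hence, by scaling, for every $f\in\Hb$. It follows that
\[
\eps\,\norm{x-\phi(f)}\ge\ip{x-z}{x-\phi(f)}\ge\ip{x-z}{x}=\eps^2
\qquad\text{for all }f\in\Hb ,
\]
which contradicts Assumption~\ref{as:slater}.

(ii) Convexity and smoothness are given by Proposition~\ref{prop:regularity}.
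By \eqref{eq:weak}, $\eta\ge c^*$ on $\Hset$.

Suppose that $c^*h$ solves \eqref{eq:lip}. Then $c(h)=1$, and
Lemma~\ref{lem:contact} gives $h\in\K(\eps)$ and $\eta(h)\le c^*\le\etahat$. By
(i), $e(h)=e(c^*h)\le\epsbar^2$. Hence $h$ belongs to $\Hset$ and solves
\eqref{eq:smooth} with $\eta(h)=c^*$. Since such an $h$ exists, the optimal
value of \eqref{eq:smooth} is $c^*$.

Conversely, suppose that $h$ solves \eqref{eq:smooth}. Then $c^*h=\eta(h)h$ is
feasible for \eqref{eq:lip}, and its cost is $c^*$ by \eqref{eq:weak}.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Barbara and Crouzeix(1994)]{BC}
A.~Barbara and J.-P. Crouzeix.
Concave gauge functions and applications.
\emph{Zeitschrift f\"ur Operations Research}, 40:43--74, 1994.

\bibitem[Chandrasekaran et~al.(2012)]{CRPW}
V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky.
The convex geometry of linear inverse problems.
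\emph{Foundations of Computational Mathematics}, 12:805--849, 2012.

\bibitem[Grimmer(2021)]{Grimmer}
B.~Grimmer.
Radial duality part I: Foundations.
arXiv:2104.11179, 2021.

\bibitem[Liu and Grimmer(2023)]{LG}
N.~Liu and B.~Grimmer.
Gauges and accelerated optimization over smooth and/or strongly convex sets.
arXiv:2303.05037, 2023.

\bibitem[Sheriff and Chatterjee(2020)]{SC}
M.~R. Sheriff and D.~Chatterjee.
Novel min-max reformulations of linear inverse problems.
arXiv:2007.02448, 2020.

\bibitem[Sheriff et~al.(2025)]{SRM}
M.~R. Sheriff, F.~F. Redel, and P.~Mohajerin Esfahani.
Fast algorithm for constrained linear inverse problems.
\emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2212.01068.

\bibitem[van~den Berg and Friedlander(2008)]{BF}
E.~van~den Berg and M.~P. Friedlander.
Probing the Pareto frontier for basis pursuit solutions.
\emph{SIAM Journal on Scientific Computing}, 31(2):890--912, 2008.

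\end{thebibliography}

\end{document}
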